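# SPLITTING WITH INEXACT DATA FOR EQUILIBRIUM PROBLEMS: AN ACCURACY THRESHOLD AND AN EXPONENTIAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems on bounded, closed, and convex subsets of a Hilbert space. The bifunction $f$ is a sum of two bifunctions that are $\tau$-Hölder continuous in both arguments and convex in the second. We seek a point $x$ with $f(x,\cdot)\ge-\varepsilon$ when the convex functions in the subproblems are known only up to a uniform error $\rho\le\varepsilon/4$. If $f$ is concave in its first argument, sequential Bregman splitting succeeds in $O(\varepsilon^{-2/\tau})$ iterations. Without concavity, there is a threshold governed by $L=\rho/\varepsilon^{1+1/\tau}$. For small $L$, polynomially many oracle calls suffice for pseudomonotone problems. For large $L$, every method, even a randomized one, needs $2^{cL^{\tau/20}}$ calls on some monotone problem of dimension at most $\varepsilon^{-8/\tau}$. Conversely, splitting followed by a local search solves every monotone problem of the class with $\operatorname{poly}(1/\varepsilon)+2^{O((1+L)^{33})}$ calls.

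**Keywords.** Bregman distance; Hölder continuity; Inexact oracle; Lower complexity bound; Monotone equilibrium problems; Splitting algorithm.

## 1. Introduction

Given a closed convex set $C$ in a real Hilbert space $\mathscr H$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [1] asks for $\bar x\in C$ with

$$f(\bar x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

We call $x\in C$ an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in C$.

Most algorithms for (1.1) solve a sequence of convex programs built from the functions $f(x,\cdot)$. For $f=f_1+f_2$, Hai and Vinh [2] treated the components one after the other. Ansari, Raju and Babu [3] replaced the squared norm in that scheme by a Bregman distance $d_\psi$:

$$\begin{cases}y^i=\operatorname{argmin}_{y\in C}\{\lambda_if_1(x^i,y)+\frac12d_\psi(y,x^i)\},\\[2pt] x^{i+1}=\operatorname{argmin}_{y\in C}\{\lambda_if_2(y^i,y)+\frac12d_\psi(y,y^i)\}.\end{cases}\tag{1.2}$$

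Both papers study the averages of the iterates. They assume that the components are Hölder continuous, and that $f$ is pseudomonotone and concave in its first argument.

The data of such subproblems are rarely exact. One would expect errors much smaller than $\varepsilon$ to be harmless, since they hardly affect whether a given point is an $\varepsilon$-solution. Earlier work supports this expectation. Anh and Hai [4] studied splitting with noisy data for strongly pseudomonotone problems, and Santos and Scheimberg [5] proved convergence with approximate subgradients whose errors vanish. Errors of order $\varepsilon$ are admissible in convex minimization [6]. They are also admissible for monotone problems if accuracy is measured by the weak gap $\sup_yf(y,x)$ [7]. With exact data, polynomial bounds for $\varepsilon$-solutions of variational inequalities hold under conditions weaker than monotonicity [8, 9].

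The exponential lower bounds closest to ours concern other situations: fixed point problems without monotonicity [10], convex minimization from erroneous function values alone [11, 12], and the double oracle algorithm for games [13].

In this paper, we show that the expectation is right under the concavity assumption of [2, 3] and wrong without it, even for monotone problems. Let $C$ lie in the unit ball, and let the bifunctions be $\tau$-Hölder continuous in both arguments and convex in the second. An oracle call at $x$ returns the entire functions $f_1(x,\cdot)$ and $f_2(x,\cdot)$, with total uniform error $\rho\le\varepsilon/4$. Put

$$L:=\rho/\varepsilon^{1+1/\tau}.\tag{1.3}$$

We prove the following, with constants depending only on $\tau$ and the Bregman function.

(a) If $f$ is concave in its first argument, then (1.2) finds an $\varepsilon$-solution with $O(\varepsilon^{-2/\tau})$ calls (Theorem 3.1).

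(b) If $f$ is pseudomonotone and $L$ is small enough, then polynomially many calls in $1/\varepsilon$ suffice (Theorem 3.2).

(c) If $L$ is large, then every method needs $2^{cL^{\tau/20}}$ calls on some monotone problem in dimension at most $\varepsilon^{-8/\tau}$ (Theorem 4.1).

(d) Every monotone problem can be solved with $O(\varepsilon^{-2(1+\tau)/\tau^2})+2^{O((1+L)^{33})}$ calls (Theorem 3.3).

Statements (a) and (b) adapt known arguments. The main results are (c) and (d).

For example, let $f$ be monotone and Lipschitz continuous. Errors equal to a small multiple of $\varepsilon^2$ allow a polynomial method. Errors of size $\varepsilon^{1.99}$ rule out every method that is polynomial in $1/\varepsilon$ and the dimension, whatever its Bregman distance or step sizes. This remains true under the Lipschitz-type condition of Mastroeni [14], on which extragradient methods rely.

Section 2 describes the model and collects the tools. Section 3 presents the algorithms and their analysis. Section 4 constructs the examples behind the lower bound.

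## 2. Preliminaries

### 2.1. Basic definitions and results

A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. We write $s_+=\max\{s,0\}$. Throughout, $\tau\in(0,1]$, $0<\varepsilon\le1$, and $0\le\rho\le\varepsilon/4$. The following assumption is always in force; its normalizations can be arranged by scaling.

**Assumption 2.1.** The set $C$ is nonempty, closed, convex, and contained in the closed unit ball of $\mathscr H$. We have $f=f_1+f_2$, and each $g\in\{f,f_1,f_2\}$ satisfies:

(A1) $g(x,x)=0$ and $g(x,\cdot)$ is convex for every $x\in C$;

(A2) $|g(x,y)-g(x',y')|\le\|x-x'\|^\tau+\|y-y'\|^\tau$ for all $x,x',y,y'\in C$.

**Definition 2.1.** A *$\rho$-oracle* answers a call at $x\in C$ with two lower semicontinuous convex functions $\varphi_1,\varphi_2:C\to\mathbb R$ such that

$$|\varphi_j(y)-f_j(x,y)|\le\rho/2,\quad\forall y\in C,\ j=1,2.$$

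We write $\varphi=\varphi_1+\varphi_2$. A *method* knows $C,\tau,\varepsilon,\rho$, chooses its calls adaptively, possibly at random, and outputs a point of $C$. It must work for every $\rho$-oracle. Only the calls are counted.

**Remark 2.1.** An exact minimizer of $\lambda\varphi+\frac12d_\psi(\cdot,w)$ minimizes $\lambda f(x,\cdot)+\frac12d_\psi(\cdot,w)$ up to $2\lambda\rho$, and similarly for the components. Hence a lower bound in this model also applies to methods that access the problem only through subproblems solved to that accuracy.

**Lemma 2.1** ([15]). *Let $E$ be a compact convex set, and let $\mathscr F$ be a family of continuous convex functions on $E$. If at each point of $E$ some member of $\mathscr F$ exceeds $\eta$, then a convex combination of finitely many members is at least $\eta$ on all of $E$.*

**Lemma 2.2.** *Let $f$ be pseudomonotone. For each nonempty finite $Z\subset C$, there is $u\in\operatorname{conv}Z$ with $f(z,u)\le0$ for all $z\in Z$. Moreover, there is $\bar x\in C$ with $f(z,\bar x)\le0$ for all $z\in C$.*

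*Proof.* We recall the standard argument. If $w$ is a convex combination of points $z_i$, then (A1) gives $f(w,z_i)\ge0$ for some $i$, and so $f(z_i,w)\le0$. The Knaster–Kuratowski–Mazurkiewicz lemma yields the first claim. The second follows because the sets $\{w\in C:f(z,w)\le0\}$ are weakly compact. $\square$

**Lemma 2.3** ([16]). *If $\xi$ is a sum of independent random variables with values in intervals of lengths $l_1,\dots,l_m$, then $\mathbb P(\xi>\mathbb E\xi+t)\le\exp(-2t^2/\sum_il_i^2)$ for $t>0$.*

### 2.2. Basics of Bregman distance

Let $\psi$ be convex, continuous, and Gâteaux differentiable on an open convex set containing $C$. Its Bregman distance is $d_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$.

**Assumption 2.2.** We have $d_\psi(x,y)\ge\|x-y\|^2$ on $C\times C$, and $d_\psi(\cdot,x^1)\le\Omega$ on $C$ for the starting point $x^1$.

The choice $\psi=\|\cdot\|^2$ is always admissible, with $\Omega=4$.

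**Lemma 2.4** ([17]). *Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $y$ minimize $\lambda\varphi+\frac12d_\psi(\cdot,x)$ over $C$. Then*

$$2\lambda(\varphi(y)-\varphi(w))\le d_\psi(w,x)-d_\psi(w,y)-d_\psi(y,x),\quad\forall w\in C.$$

## 3. Iterative Algorithms and their Convergence Analysis

We first run (1.2) on the inexact data with a constant step.

---

**Algorithm 1** Sequential Splitting with Inexact Data

**Step 0:** Take $x^1\in C$ and $N\in\mathbb N$. Set $\lambda=N^{-(2-\tau)/2}$.

**Step 1:** For $i=1,\dots,N$, obtain $\varphi_1$ from a call at $x^i$ and compute

$$y^i=\operatorname*{argmin}_{y\in C}\{\lambda\varphi_1(y)+\tfrac12d_\psi(y,x^i)\}.$$

Then obtain $\varphi_2$ from a call at $y^i$ and compute

$$x^{i+1}=\operatorname*{argmin}_{y\in C}\{\lambda\varphi_2(y)+\tfrac12d_\psi(y,y^i)\}.$$

**Step 2:** Return $z^N=\frac1N\sum_{i=1}^Nx^i$.

---

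The next lemma adds errors to the estimate in [3, Lemma 3.1]. Its conclusion is an accuracy certificate in the spirit of [18].

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2,*

$$\frac1N\sum_{i=1}^Nf(x^i,w)\ge-\Big(\frac\Omega2+10\Big)N^{-\tau/2}-2\rho,\quad\forall w\in C.$$

*Proof.* Put $s=\|x^i-y^i\|$ and $t=\|y^i-x^{i+1}\|$. Lemma 2.4 gives

$$2\lambda\big(f_1(x^i,y^i)-f_1(x^i,w)-\rho\big)\le d_\psi(w,x^i)-d_\psi(w,y^i)-s^2,$$

$$2\lambda\big(f_2(y^i,x^{i+1})-f_2(y^i,w)-\rho\big)\le d_\psi(w,y^i)-d_\psi(w,x^{i+1})-t^2.$$

By Assumption 2.1, $f_1(x^i,y^i)\ge-s^\tau$, $f_2(y^i,x^{i+1})\ge-t^\tau$, and $f_2(y^i,w)\le f_2(x^i,w)+s^\tau$. Hence

$$-2\lambda f(x^i,w)\le d_\psi(w,x^i)-d_\psi(w,x^{i+1})+4\lambda\rho+(4\lambda s^\tau-s^2)+(2\lambda t^\tau-t^2).$$

Since $as^\tau-s^2\le a^{2/(2-\tau)}$ for $a,s\ge0$, the last two terms total at most $20\lambda^{2/(2-\tau)}=20/N$. Sum over $i$ and divide by $2\lambda N=2N^{\tau/2}$. $\square$

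**Theorem 3.1.** *If $f(\cdot,y)$ is concave for every $y\in C$ and $N\ge((\Omega+20)/\varepsilon)^{2/\tau}$, then $z^N$ is an $\varepsilon$-solution.*

*Proof.* By concavity and Lemma 3.1, $f(z^N,w)\ge-\varepsilon/2-2\rho\ge-\varepsilon$ for all $w\in C$. $\square$

Without concavity, we use the following stopping rule.

**TEST$(u)$.** Call the oracle at $u$, and let $y$ minimize $\varphi$ over $C$. If $\varphi(y)\ge-3\varepsilon/4$, stop the whole algorithm and output $u$. Otherwise the test *fails* and returns $y$.

Since $\rho\le\varepsilon/4$, a point that passes the test is an $\varepsilon$-solution. A failed test gives $f(u,y)<-\varepsilon/2$. Set

$$\delta=\tfrac14(\varepsilon/4)^{1/\tau},\qquad\eta=\varepsilon\delta/4=4^{-2-1/\tau}\varepsilon^{1+1/\tau}.\tag{3.1}$$

**Lemma 3.2.** *Suppose that TEST$(u)$ fails and returns $y$. If $w\in C$, $\|w-u\|\le\delta$, and $z=(1-\delta)w+\delta y$, then $f(z,w)>\eta$.*

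*Proof.* We have $\|z-u\|\le4\delta$, so $f(z,y)<-\varepsilon/2+(4\delta)^\tau=-\varepsilon/4$. Now use $0=f(z,z)\le(1-\delta)f(z,w)+\delta f(z,y)$. $\square$

Part (a) of the next theorem is the classical separate-and-project argument; see, for example, [19, 20].

**Theorem 3.2.** *Let $f$ be pseudomonotone.*

(a) *If $\rho\le\eta/4$, an $\varepsilon$-solution can be found with $O(\varepsilon^{-2(1+\tau)/\tau^2})$ calls.*

(b) *For every $\rho\le\varepsilon/4$, an $\varepsilon$-solution can be found with a number of calls bounded in terms of $\varepsilon$ and $\tau$ alone.*

*Proof.* Put $h=(\eta/2)^{1/\tau}$. After a failed test at $u$, let $z(u)=(1-\delta)u+\delta y$. By Lemma 3.2 and (A2),

$$f(z(u),v)\le\eta/2\quad\Longrightarrow\quad\|u-v\|\ge h.\tag{3.2}$$

(a) Test the current point $u$. If the test fails, call the oracle at $z(u)$ and replace $u$ by its metric projection $v$ onto $\{w\in C:\varphi(w)\le\rho\}$. This set contains the point $\bar x$ of Lemma 2.2. Moreover, $f(z(u),v)\le2\rho\le\eta/2$. Thus $\|v-\bar x\|^2\le\|u-\bar x\|^2-h^2$, and at most $4/h^2$ tests fail.

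(b) For a nonempty finite $Z\subset C$, let $\mathscr L_0(Z)$ be an $h$-net in $\operatorname{conv}Z$ of size at most $(1+2/h)^{|Z|}$. To form $\mathscr L_{j+1}(Z)$, test all points of $\mathscr L_j(Z)$ and put

$$\mathscr L_{j+1}(Z)=\big\{\tfrac12(u+v):u\in\mathscr L_j(Z),\ v\in\mathscr L_j(Z\cup\{z(u)\})\big\}.$$

We claim that, if all tests fail, then $\mathscr L_j(Z)$ contains a point $u$ with

$$\max_{z\in Z}f(z,u)\le\eta/2,\qquad\|u\|^2\le1-jh^2/4.$$

For $j=0$, this follows from Lemma 2.2 and (A2). For the induction step, choose such a point $u$ for $Z$ and such a point $v$ for $Z\cup\{z(u)\}$. Their midpoint works by convexity, (3.2), and the parallelogram law.

The claim is impossible for $j>4/h^2$, so some test succeeds. Starting from a singleton $Z$, the number of tests is bounded in terms of $h$ alone. $\square$

For monotone problems, a search around $z^N$ suffices, and its length depends on $\varepsilon$ and $\rho$ only through $L$. The recursion resembles the inductive proofs of minimax theorems, such as [21].

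---

**Algorithm 2** Sequential Splitting Followed by a Local Search

**Step 0:** Set $\Lambda=4+4\rho/\eta$, $\Gamma=(2\Lambda)^4$, and $\theta=10^{-7}\Gamma^{-8}$. Let $J$ be the least integer with $(1+\theta/4)^J>\Lambda$.

**Step 1:** Run Algorithm 1 with $N=\lceil((\Omega/2+10)/\eta)^{2/\tau}\rceil$.

**Step 2:** Run SEARCH$(J,z^N)$. Here SEARCH$(0,a)$ returns $a$. For $j\ge1$, SEARCH$(j,a)$ does the following:

1. Compute $u=$ SEARCH$(j-1,a)$.
2. Run TEST$(u)$. If it returns $y$, put $z=(1-\delta)u+\delta y$.
3. Compute $v=$ SEARCH$(j-1,(1-\theta)a+\theta z)$.
4. Return $(u+v)/2$.

---

**Theorem 3.3.** *Let $f$ be monotone. For every $\rho\le\varepsilon/4$, Algorithm 2 stops at an $\varepsilon$-solution after at most*

$$c_1\varepsilon^{-2(1+\tau)/\tau^2}+2^{c_2(1+L)^{33}}$$

*calls, where $c_1$ depends only on $\tau$ and $\Omega$, and $c_2$ only on $\tau$.*

*Proof.* The algorithm makes at most $2N+2^J$ calls. Since $J=O(\Lambda^{32}\log\Lambda)$ and $\Lambda=O(1+L)$, this is the stated bound. We also record that

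$$(1+\theta)^J\le(1+\theta/4)^{4J}\le\Gamma.\tag{3.3}$$

Suppose that all tests fail. We reach a contradiction in four steps.

STEP 1. We locate the points of the search.

Let $y_1,\dots,y_m$ be the points returned by the tests. In $\mathscr H\times\mathbb R$, put

$$o=(z^N,0),\qquad P=\operatorname{conv}\{o,(y_1,1),\dots,(y_m,1)\}.$$

The polytope $P$ has diameter at most $3$. Every point of the search is formed by convex combinations from $z^N$ and the $y_i$. Using the same combinations, we regard it as a point of $P$, and we identify $y_i$ with $(y_i,1)$. We extend $f$ to $C\times[0,1]$ by ignoring the last coordinate.

All inputs and outputs that occur within SEARCH$(j,a)$ lie at distance at most $D_j=3\delta((1+\theta)^j-1)$ from $a$. This follows by induction, because $\|z-a\|\le D_{j-1}+3\delta$ and

$$D_{j-1}+\theta(D_{j-1}+3\delta)=D_j.$$

By (3.3), all inputs and outputs in the search, including all tested points, lie within $3\delta\Gamma$ of $o$.

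STEP 2. We bound $f$ from above near $o$.

Put $\sigma=\eta+2\rho$. Lemma 3.1 gives

$$\frac1N\sum_{i=1}^Nf(x^i,w)\ge-\sigma,\quad\forall w\in C.\tag{3.4}$$

By convexity and monotonicity, $f(w,o)\le\frac1N\sum_if(w,x^i)\le\sigma$ for all $w$.

Let $S=8\delta\Gamma$ and $B=\{w\in P:\|w-o\|\le S\}$, and take $z,w\in B$. Each $y_i$ was returned by a failed test at a point of $B$, so $f(z,y_i)\le(2S)^\tau\le\Gamma\varepsilon$. In a representation of $w$ as a convex combination of $o$ and the $y_i$, the total weight of the $y_i$ equals the last coordinate of $w$. It is therefore at most $S$. Hence

$$f(z,w)\le\sigma+S\Gamma\varepsilon\le U:=33\Gamma^2\eta,\quad\forall z,w\in B.\tag{3.5}$$

STEP 3. We construct comparison points near the outputs.

For a finitely supported probability measure $\nu$ on $C\times[0,1]$, write

$$f(\nu,w)=\sum_z\nu(z)f(z,w),\qquad\Phi_\nu(w)=f(\nu,w)+\mu\|w-o\|^2,\qquad\mu=\frac{\eta}{2S^2}.$$

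Set

$$r=\delta/\Gamma,\qquad e_j=r((1+\theta)^j-1),\qquad g_j=\tfrac\eta2(1+\theta/4)^j.$$

By (3.3), $e_J+r\le\delta$.

*Claim.* Consider an execution of SEARCH$(j,a)$ in the run. Let $\nu$ have barycenter $b\in P$, and suppose that $\|b-a\|\le p\le e_J-e_j$. Then some $w^*\in P$ within distance $p+e_j$ of the output satisfies $\Phi_\nu(w^*)\le\eta-g_j$.

For $j=0$, take $w^*=b$, which lies in $B$. Convexity and monotonicity give

$$f(\nu,b)\le\sum_{z,z'}\nu(z)\nu(z')f(z,z')\le0.$$

Thus $\Phi_\nu(b)\le\mu S^2=\eta-g_0$.

Let $j\ge1$, and let $u,y,z,v$ be as in the algorithm. By induction, there is $u^*\in P$ with

$$\|u^*-u\|\le p+e_{j-1},\qquad\Phi_\nu(u^*)\le\eta-g_{j-1}.\tag{3.6}$$

Every point $w$ of $E=\{w\in P:\|w-u^*\|\le r\}$ is within $\delta$ of $u$. By Lemma 3.2, $f((1-\delta)w+\delta y,w)>\eta$. Lemma 2.1 therefore provides a finitely supported probability measure $\nu'$ on $(1-\delta)E+\delta y$ such that $f(\nu',\cdot)\ge\eta$ on $E$.

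Both $u^*$ and the support of $\nu'$ lie within $4\delta$ of $u$, and hence in $B$. So $f(\nu',u^*)\le U$ by (3.5). It follows that

$$f(\nu',w)\ge\eta-\frac Ur\|w-u^*\|,\quad\forall w\in P.\tag{3.7}$$

Indeed, this is clear on $E$. For $w\notin E$, put $t=r/\|w-u^*\|$. Then $(1-t)u^*+tw\in E$, and convexity gives $\eta\le U+tf(\nu',w)$, which implies (3.7).

The barycenter of $\nu'$ lies in $P$, within $p+e_{j-1}+r$ of $z$. Hence the barycenter of $\nu^+=(1-\theta)\nu+\theta\nu'$ lies in $P$, and its distance from $(1-\theta)a+\theta z$ is at most

$$p+\theta(e_{j-1}+r)=p+e_j-e_{j-1}\le e_J-e_{j-1}.$$

The induction hypothesis for the second recursive execution gives $v^*\in P$ with

$$\|v^*-v\|\le p+e_j,\qquad(1-\theta)\Phi_\nu(v^*)+\theta\Phi_{\nu'}(v^*)\le\eta-g_{j-1}.$$

Put $s=\|u^*-v^*\|$. Using (3.7), $\Phi_{\nu'}\ge f(\nu',\cdot)$, and $1+\theta\le(1-\theta)^{-1}\le2$, we obtain

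$$\Phi_\nu(v^*)\le\eta-(1+\theta)g_{j-1}+2\theta Us/r.\tag{3.8}$$

The point $w^*=(u^*+v^*)/2$ is within $p+e_j$ of the output $(u+v)/2$. By (3.6), (3.8), and the strong convexity of $\Phi_\nu$,

$$\Phi_\nu(w^*)\le\eta-\Big(1+\frac\theta2\Big)g_{j-1}+\frac{\theta Us}{r}-\frac{\mu s^2}4\le\eta-\Big(1+\frac\theta2\Big)g_{j-1}+\frac{\theta^2U^2}{\mu r^2}.$$

Finally,

$$\frac{\theta U^2}{\mu r^2}=128\cdot33^2\,\theta\,\Gamma^8\eta\le\frac\eta8\le\frac{g_{j-1}}4.$$

Hence $\Phi_\nu(w^*)\le\eta-g_j$, and the claim is proved.

STEP 4. We conclude.

Apply the claim with $j=J$, $p=0$, and the empirical measure $\nu$ of the points $(x^i,0)$, whose barycenter is $o$. By (3.4),

$$-\sigma\le\Phi_\nu(w^*)\le\eta-g_J<\eta-\eta\Lambda/2=-\sigma.$$

This contradiction shows that some test succeeds. $\square$

## 4. Worst-Case Examples

We now show that a term exponential in a power of $L$ cannot be avoided. The example has two parts. The first is affine in the second argument and leads a method through the leaves of a binary tree, one leaf at a time. The second is bounded and makes the sum monotone. After scaling, the bounded part falls below the error level, so the oracle need not disclose it.

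The bounded part is a nonlinear relative of the "bigger number" game used in [13]. Hiding a chain in random directions is a standard device; see [22, 23].

**Example 4.1.** Fix $k\ge1$ and put $K=k+2$. Number the $T=2^{k+1}-1$ nodes of the complete binary tree of height $k$ in post-order: first the left subtree, then the right subtree, then the root. Let $h_t$ be the height of node $t$, with leaves at height $0$.

For $X\in\mathbb R_+^T$ and a leaf $\ell$, let $c_\ell(X)$ be the sum of $X_t$ over the $k+1$ nodes on the path from $\ell$ to the root. Define

$$D_t(X)=\max_{\ell}\big(h_t+1-c_\ell(X)\big)_+,$$

where $\ell$ runs over the leaves of the subtree with root $t$. Put $Q_0=0$ and

$$Q_t=\max\{D_1,\dots,D_t\},\qquad\pi_t=Q_t-Q_{t-1},\qquad\chi_t=\min\{Q_t,1\}-\min\{Q_{t-1},1\}.$$

For $X,Y\in\mathbb R^T_+$, let

$$W(X,Y)=\sum_{t=1}^T\pi_t(X)\big(Q_t(Y)-Q_t(X)\big),\qquad G_t(X)=\chi_t(X)^2(K-X_t)_+,$$

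and

$$g(X,Y)=32K^5\,W(X,Y)+\langle G(X),X-Y\rangle.\tag{4.1}$$

Each $Q_t$ is convex, takes values in $[0,k+1]$, and is $K$-Lipschitz for $\|\cdot\|_\infty$. The vectors $\pi,\chi,G$ are nonnegative, with

$$\|\pi\|_1\le K,\qquad\|\chi\|_1\le1,\qquad\|G\|_1\le K.$$

In particular, $g(X,\cdot)$ is convex and $g(X,X)=0$.

Although the sequence $(Q_t)$ has exponential length, it has few jumps. This keeps all the constants polynomial in $K$.

**Lemma 4.1.** *For every $X\in\mathbb R^T_+$, the vector $\pi(X)$ has at most $K^2$ nonzero entries, and $\chi(X)$ has at most $K$.*

*Proof.* Call $t$ a record if $\pi_t>0$. In that case $Q_t=D_t>0$. Let $s<t$ be records, and let $s'$ be the parent of $s$.

If $s'\le t$, then $Q_t\ge D_{s'}\ge D_s+1=Q_s+1$. If $s'>t$, then, by the post-order numbering, $s$ is the left child of a proper ancestor of $t$. There are at most $k$ such nodes.

Apply this to the last record $t$ with $Q_t\in(i-1,i]$. It shows that at most $k+1$ records have their value in that interval. Since $1\le i\le k+1$, there are at most $(k+1)^2$ records. If $\chi_t>0$, then $t$ is either a record with value in $(0,1]$ or the first record with value above $1$. There are at most $k+2$ of these. $\square$

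**Lemma 4.2.** *The objects of Example 4.1 have the following properties on $\mathbb R^T_+$.*

(S1) *The bifunction $g$ is monotone.*

(S2) *We have $|W|\le K^2$ and*

$$|W(X,Y)-W(X',Y')|\le5K^4\|X-X'\|_\infty+K^2\|Y-Y'\|_\infty,$$

$$\|G(X)-G(X')\|_1\le9K^3\|X-X'\|_\infty.$$

(S3) $|g(X,Z)-g(X,Y)-g(Y,Z)|\le137K^9\|X-Y\|_\infty\|Y-Z\|_\infty$.

(S4) *Let $\ell$ be a leaf, and suppose that $X_t=0$ for all $t\ge\ell$. Then $G_t(X)=0$ for all $t>\ell$, and $G_s(X)\ge K^{-2}$ for some $s\le\ell$.*

*Proof.* (S1) Put $d_t=Q_t(X)-Q_t(Y)$ and $\Delta=\|\pi(X)-\pi(Y)\|_2$. Since $d_0=0$,

$$W(X,Y)+W(Y,X)=-\sum_t(d_t-d_{t-1})d_t=-\tfrac12d_T^2-\tfrac12\Delta^2.\tag{4.2}$$

By Lemma 4.1 and the Cauchy–Schwarz inequality,

$$\|d\|_\infty^2\le\|\pi(X)-\pi(Y)\|_1^2\le2K^2\Delta^2.$$

The vector $\chi(X)-\chi(Y)$ has at most $2K$ nonzero entries, each of modulus at most $2\|d\|_\infty$. Hence

$$\|\chi(X)-\chi(Y)\|_2^2\le16K^3\Delta^2.\tag{4.3}$$

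Fix $t$, and write $a=\chi_t(X)$, $b=\chi_t(Y)$, $u=(K-X_t)_+$, and $v=(K-Y_t)_+$. Then $u(X_t-Y_t)\le u(v-u)$ and $v(Y_t-X_t)\le v(u-v)$. Therefore

$$\begin{aligned}(G_t(X)-G_t(Y))(X_t-Y_t)&\le(a^2u-b^2v)(v-u)\\&=(a-b)^2uv-(au-bv)^2\le K^2(a-b)^2.\end{aligned}$$

Summing over $t$ and using (4.2) and (4.3), we get

$$g(X,Y)+g(Y,X)\le-16K^5\Delta^2+16K^5\Delta^2=0.$$

(S2) The bound on $|W|$ and the Lipschitz bound in $Y$ follow from $\|\pi\|_1\le K$. Let $h=\|X-X'\|_\infty$. By Lemma 4.1,

$$\|\pi(X)-\pi(X')\|_1\le4K^3h,\qquad\|\chi(X)-\chi(X')\|_1\le4K^2h.\tag{4.4}$$

So $|W(X,Y)-W(X',Y)|\le4K^4h+K^2h$, and $\|G(X)-G(X')\|_1\le2K\cdot4K^2h+h$.

(S3) The expression to be estimated equals

$$32K^5\langle\pi(X)-\pi(Y),Q(Z)-Q(Y)\rangle+\langle G(X)-G(Y),Y-Z\rangle.$$

Now apply (4.4) and (S2).

(S4) All nodes on the path from $\ell$ to the root have numbers at least $\ell$. Hence $c_\ell(X)=0$ and $Q_\ell\ge D_\ell=1$. It follows that $\chi_t=0$ for $t>\ell$, and that $\sum_t\chi_t=1$.

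By Lemma 4.1, $\chi_s\ge1/K$ for some $s\le\ell$. Then $D_s>0$, so $X_s\le c_{\ell'}(X)<k+1$ for some leaf $\ell'$ in the subtree of $s$. Thus $(K-X_s)_+\ge1$ and $G_s(X)\ge K^{-2}$. $\square$

We can now prove the lower bound.

**Theorem 4.1.** *For every $\tau\in(0,1]$, there are $c,L_0>0$ with the following property. Suppose that $\rho\le\varepsilon/4$ and $L=\rho/\varepsilon^{1+1/\tau}\ge L_0$. Then there are a dimension $n\le\varepsilon^{-8/\tau}$ and a finite family of pairs $(f,\tilde f)$ of bifunctions on*

$$C=\{x\in\mathbb R^n_+:\|x\|\le1\}$$

*such that:*

(i) *each $f$ is monotone and satisfies Assumption 2.1 with $f_1=f_2=f/2$;*

(ii) *$\tilde f(x,\cdot)$ is affine and $|\tilde f-f|\le\rho$, so that $\varphi_1=\varphi_2=\tilde f(x,\cdot)/2$ is a $\rho$-oracle;*

(iii) *for every randomized method that makes at most $2^{cL^{\tau/20}}$ calls, there is a pair on which it outputs an $\varepsilon$-solution for $f$ with probability at most $1/8$.*

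*If $\tau=1$, each $f$ also satisfies the Lipschitz-type condition*

$$f(x,y)+f(y,z)\ge f(x,z)-\tfrac12\|x-y\|^2-\tfrac12\|y-z\|^2.\tag{4.5}$$

*Proof.* The proof has four steps.

STEP 1. We define the family.

Put

$$K=\Big\lfloor\Big(\frac{L}{164\cdot800^{1/\tau}}\Big)^{\tau/20}\Big\rfloor,\qquad k=K-2,\qquad\gamma=4\varepsilon K^2,\qquad R=(200\gamma K^9)^{-1/\tau}.$$

Choose $L_0$ and $c$ so that $K\ge3$ and $cL^{\tau/20}<k$ whenever $L\ge L_0$. Then

$$\frac{41\gamma K^7}{R}=164\cdot800^{1/\tau}K^{9+11/\tau}\varepsilon^{1+1/\tau}\le\rho.\tag{4.6}$$

Since $\rho\le\varepsilon/4$, this implies $R\ge1$.

Let $q=\lceil4R^4\rceil$, $m=Kq$, and $n=mq$. Then $n\le25KR^8\le\varepsilon^{-8/\tau}$. Divide the coordinates of $\mathbb R^n$ into $m$ blocks of size $q$. Choose $a_1,\dots,a_T$ independently, each with exactly one nonzero entry in every block. This entry equals $m^{-1/2}$, and its position is uniform and independent across blocks. Thus each $a_t$ is a unit vector in $C$.

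Let $A$ be the matrix with rows $a_t$. For $x,x'\in C$,

$$Ax\in[0,1]^T,\qquad\|A(x-x')\|_\infty\le\min\{1,\|x-x'\|\}.\tag{4.7}$$

Write $X=RAx$, $Y=RAy$, and $X^\circ_t=(X_t-1/R)_+$. Define

$$f(x,y)=\frac\gamma R\,g(X,Y)=\frac{32\gamma K^5}{R}W(X,Y)+\gamma\langle G(X),A(x-y)\rangle,$$

$$\tilde f(x,y)=\gamma\langle G(X^\circ),A(x-y)\rangle.$$

STEP 2. We verify (i), (ii), and (4.5).

Monotonicity and (A1) are inherited from $g$. By (S2), (4.7), and $R\ge1$,

$$|f(x,y)-f(x',y)|\le\gamma(160K^9+9K^3+K)\min\{1,R\|x-x'\|\},$$

$$|f(x,y)-f(x,y')|\le\gamma(32K^7+K)\min\{1,\|y-y'\|\}.$$

Since $\min\{1,s\}\le s^\tau$ and $200\gamma K^9R^\tau=1$, condition (A2) follows.

By (S2), $\|X-X^\circ\|_\infty\le1/R$, and (4.6),

$$|f-\tilde f|\le\gamma(32K^7+9K^3)/R\le\rho.$$

If $\tau=1$, then (S3) gives

$$|f(x,z)-f(x,y)-f(y,z)|\le137\gamma K^9R\,\|x-y\|\|y-z\|\le\|x-y\|\|y-z\|,$$

which implies (4.5).

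STEP 3. We show that each call advances by at most one leaf.

Let $\ell_1<\dots<\ell_{2^k}$ be the leaves. Fix the random choices of the method. By adding calls, we may assume that it makes exactly $2^k-1$ of them. We denote the points of these calls by $x^1,\dots,x^{2^k-1}$ and the output by $x^{2^k}$.

Consider an auxiliary run. In it, the $i$-th call is answered by the formula for $\tilde f(x^i,\cdot)$, but with the entries $X^\circ_t$, $t\ge\ell_i$, replaced by zero. By (S4), this answer depends only on $x^i$ and the rows $a_t$ with $t\le\ell_i$. By induction, $x^i$ is therefore independent of the rows $a_t$ with $t\ge\ell_i$.

For a fixed $x\in C$,

$$\mathbb E\langle a_t,x\rangle=\frac{\|x\|_1}{q\sqrt m}\le q^{-1/2}.$$

Moreover, $\langle a_t,x\rangle$ is a sum of $m$ independent terms, one for each block. The squared lengths of their ranges add up to at most $\|x\|^2/m\le1/m$. Since $2q^{-1/2}\le R^{-2}$, Lemma 2.3 gives

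$$\mathbb P\big(\langle a_t,x\rangle>R^{-2}\big)\le e^{-2m/q}=e^{-2K}.$$

There are at most $2^{2k+1}=2^{2K-3}$ pairs $(i,t)$. So, with probability at least $7/8$, the auxiliary run satisfies

$$\langle a_t,x^i\rangle\le R^{-2}\quad\text{for all }i\le2^k\text{ and }t\ge\ell_i.\tag{4.8}$$

On this event, the entries that we replaced were already zero. Hence the auxiliary run coincides with the true run.

STEP 4. We show that, on the event (4.8), the output $x=x^{2^k}$ is not an $\varepsilon$-solution.

By (4.8), property (S4) applies to $X^\circ$ and the last leaf. So $G_s(X^\circ)\ge K^{-2}$ for some $s$. The vector $Aa_s$ is nonnegative and its $s$-th entry is $1$. Therefore

$$\gamma\langle G(X^\circ),Aa_s\rangle\ge\gamma K^{-2}=4\varepsilon.$$

If $G_t(X^\circ)>0$, then $X_t<K+1/R\le2K$. Together with (4.6), this gives

$$\gamma\langle G(X^\circ),Ax\rangle\le2\gamma K^2/R\le\rho.$$

Consequently,

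$$f(x,a_s)\le\tilde f(x,a_s)+\rho\le2\rho-4\varepsilon<-\varepsilon.$$

Thus the success probability, averaged over $A$ and the random choices of the method, is at most $1/8$. Some matrix $A$ therefore satisfies (iii). $\square$

Combining the theorems locates the threshold.

**Corollary 4.1.** *Fix $\tau\in(0,1]$ and $p\ge1$. Let $\rho=4^{-3-1/\tau}\varepsilon^p$, and consider problems satisfying Assumption 2.1 as $\varepsilon\to0$.*

(i) *Problems that are concave in the first argument can be solved with polynomially many calls in $1/\varepsilon$.*

(ii) *The class of monotone problems admits a method whose number of calls is polynomial in $1/\varepsilon$ and the dimension if and only if $p\ge1+1/\tau$. The same holds for the class of pseudomonotone problems. When such a method exists, its bound can be taken independent of the dimension.*

(iii) *If $p<1+1/\tau$, the optimal worst-case number of calls for monotone problems lies between $\exp(\varepsilon^{-\alpha})$ and $\exp(\varepsilon^{-\beta})$, for some $\alpha,\beta>0$ depending on $p$ and $\tau$.*

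*Proof.* Part (i) is Theorem 3.1. If $p\ge1+1/\tau$, then $\rho\le\eta/4$ by (3.1), and Theorem 3.2(a) applies. If $p<1+1/\tau$, then $L$ grows like a positive power of $1/\varepsilon$, and Theorems 4.1 and 3.3 give the remaining claims. $\square$

**Remark 4.1.** The lower bound is superpolynomial already when $L\ge(\log(1/\varepsilon))^{21/\tau}$. So the threshold $\rho\approx\varepsilon^{1+1/\tau}$ is determined up to a polylogarithmic factor. Two questions remain open. We have not determined the exact power of $L$ in the exponent, which lies between $\tau/20$ and $33$. We also do not know whether a bound as in Theorem 3.3 holds for pseudomonotone problems, for which only Theorem 3.2(b) is proved above the threshold.
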